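\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\overline{\lambda}}

\title{Cross-validation for instrumental regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric instrumental regressions are often tuned by evaluating an integrated conditional moment criterion on held-out data. We show that this fails for the one-step smoothing spline of Beyhum, Lapenta and Lavergne. Suppose the search for the penalty extends polynomially below $1/n$. Then sample splitting with the Laplace weight selects an inconsistent estimator with probability approaching one, for every positive analytic design and every regression function, already under exogenous Gaussian errors. If the search stays above $1/n$, cross-validation can converge as slowly as the smallest penalty in the range. We then construct a validation rule that applies to any list of estimators. It satisfies an oracle inequality with leading constant one for the $L^2$ error of the structural function. The remainder vanishes under completeness, with no smoothness of the first stage. In mildly ill-posed models it is smaller than the minimax rate of estimation by a power of $n$, and for twice differentiable functions its order cannot be improved.
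\end{abstract}

\section{Introduction}

Let an outcome $Y$, a regressor $Z\in[0,1]$, and instruments $W\in\R^p$ satisfy
\begin{equation}\label{model}
Y=g_0(Z)+\varepsilon,\qquad E[\varepsilon|W]=0 .
\end{equation}
Recovering $g_0$ is an ill-posed problem, so the user must decide how much to regularize. In ordinary regression this decision is left to cross-validation or a close relative, which does asymptotically as well as the best smoothing parameter \citep{Li86}. We ask whether held-out data can play the same role in (\ref{model}).

\citet{BLL}, hereafter BLL, give the question a sharp form. Their estimator is a smoothing spline that minimizes the integrated conditional moment criterion of \citet{Bierens} plus a roughness penalty. It has no first stage and a single tuning parameter $\lambda$, which they select by evaluating the same criterion out of sample. They argue informally that this balances bias and variance, and leave open the properties of the resulting estimator. \citet{Zhang} also use this criterion for validation.

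Known guarantees concern other rules. \citet{Horowitz}, \citet{BJ}, and \citet{CCK} choose the dimension of a series estimator under conditions on the conditional expectation operator, and \citet{LM} give an oracle inequality for a spectral estimator. \citet{TS} show that a discrepancy principle adapts Tikhonov estimators to a source condition. They note that cross-validation targets a weak norm, which does not by itself control the error on $g_0$. Each of these results is tied to a particular kind of estimator. \citet{RDIV} select among more general learners by a regularized loss built from an estimated conditional density. For a known operator, \citet{LW} justify selection by unbiased estimation of the prediction risk.

We first answer the question of BLL in the negative. With a wide range of penalties, sample splitting is inconsistent (Theorem \ref{th.wide}). The failure is not confined to special designs: under exogenous Gaussian errors, it has limiting probability one for every positive analytic density of $(Z,W)$ and every $g_0$. With the narrow range considered by BLL, every penalty is consistent, but both of their rules can lose all polynomial rates (Theorem \ref{th.narrow}).

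We then show that validation is nonetheless possible. Given arbitrary estimators $g_1,\dots,g_N$, our rule selects an index $\widehat k$ such that
\[
\|g_{\widehat k}-g_0\|\le\min_{k}\|g_k-g_0\|+Cr_n
\]
in the $L^2$ norm (Theorem \ref{th.oracle}). Suppose that $g_0$ is twice differentiable, that the degree of ill-posedness is $a$, and that $N$ is a power of $n$. Then $r_n=(\log n/n)^{2/(4+2a)}$, and this order is optimal (Theorem \ref{th.lower}). The minimax rate of estimation is the slower $n^{-2/(5+2a)}$. Choosing the best estimator in a list is therefore strictly easier than estimating $g_0$. We know of no earlier inequality for (\ref{model}) that has leading constant one in this norm and allows for arbitrary candidates and an unknown operator.

Section \ref{sec.frame} recalls the estimator and the validation criteria, and Section \ref{sec.neg} studies their behavior. Section \ref{sec.pos} presents our rule and its properties. Section \ref{sec.conc} lists what remains open. All proofs are in the appendices.

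\section{Framework}\label{sec.frame}

We observe $2n$ independent copies of $(Y,Z,W)$, split into folds $I_1$ and $I_2$ of size $n$, with empirical measures $\PP_1$ and $\PP_2$. The \emph{design} is the law of $(Z,W)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the Sobolev norms of orders one and two, and $|\cdot|$ for the Euclidean norm. Let $\G=\{g:\|g\|_2<\infty\}$. Positive constants $c$ and $C$ may change from line to line, and ``w.p.a.1'' means with probability approaching one.

\subsection{The one-step spline}

\begin{assumption}\label{ass.basic}
(a) $E[Y^2]<\infty$, $Z$ has a bounded density, and some component of $W$ is continuous. (b) The weight $\omega$ is the characteristic function of a symmetric law with support $\R^p$. (c) $g_0\in\G$, and $h=0$ is the only $h\in\G$ with $E[h(Z)|W]=0$.
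\end{assumption}

For $k=1,2$ and $\lambda>0$, let
\begin{align*}
M_k(g)&=\frac1{n^2}\sum_{i,j\in I_k}(Y_i-g(Z_i))(Y_j-g(Z_j))\,\omega(W_i-W_j),\\
\widehat g_{k,\lambda}&=\arg\min_{g\in\G}\ M_k(g)+\lambda\|g''\|^2 .
\end{align*}
BLL show that, almost surely, the matrix $[\omega(W_i-W_j)]$ is positive definite and the minimizer is unique. It is a natural cubic spline with knots at the $Z_i$, and it is linear in the $Y_i$. The estimator and its derivative are uniformly consistent if $\lambda\to0$ and $n\lambda\to\infty$.

To describe their rates, let $\mathbb H$ be the completion of the finite signed measures on $\R^p$ under the norm $\|\rho\|_\omega^2=\iint\omega(w-w')\,\rho(dw)\rho(dw')$. With $\delta_w$ the unit mass at $w$, define
\[
A:\G\to\mathbb H,\qquad Ah=E[h(Z)\delta_W].
\]
This operator is injective under Assumption \ref{ass.basic}. Equip $\mathcal H=\{h\in\G:h(0)=h'(0)=0\}$ with the norm $\|h''\|$. Let $T$ be the restriction of $A$ to $\mathcal H$, followed by the projection onto the orthogonal complement of the image of the affine functions. The \emph{source condition of order $\gamma$} requires that $g_0(z)-g_0(0)-g_0'(0)z$ lie in the range of $(T^*T)^{\gamma/2}$. Under it, BLL bound the uniform error by
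\begin{equation}\label{bllrate}
O_p\big((n\lambda)^{-1/2}+\lambda^{(\gamma\wedge2)/2}\big).
\end{equation}
For $\gamma\le2$, the choice $\lambda=n^{-1/(1+\gamma)}$ gives the rate $n^{-\gamma/(2+2\gamma)}$.

\subsection{Validation criteria}

Let $\widehat u_i$ be the residual of observation $i$ from the estimator fitted on the other fold. The sample splitting and two-fold criteria of BLL are
\[
CV_1(\lambda)=M_2(\widehat g_{1,\lambda}),\qquad
CV_2(\lambda)=\frac1{4n^2}\sum_{i,j=1}^{2n}\widehat u_i\widehat u_j\,\omega(W_i-W_j).
\]
We denote by $\widehat\lambda$ a minimizer of either one over $[\ul_n,\ol_n]\subset(0,\infty)$. The final estimator $\widehat g$ is $\widehat g_{1,\widehat\lambda}$, or the spline refitted on both folds with penalty $\widehat\lambda$. The next two theorems hold for both choices.

\section{Asymptotic analysis}\label{sec.neg}

\begin{theorem}\label{th.wide}
Let Assumption \ref{ass.basic} hold with $p=1$ and $\omega(w)=e^{-b|w|}$, $b>0$. Suppose that $(Z,W)$ has a positive real analytic density on $[0,1]^2$, and that $\varepsilon$ is standard normal and independent of $(Z,W)$. Let $\widehat\lambda$ minimize $CV_1$, where $\ol_n\ge1/n$ and $\ul_n\le n^{-1-\eta}$ for some $\eta>0$. Then there is $c>0$ such that
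\[
P(\|\widehat g-g_0\|_1\ge c)\to1 .
\]
If moreover $\ul_n\ge n^{-11/10}$, then $P(\|\widehat g-g_0\|\ge c)\to1$.
\end{theorem}

This weight is the one used in the simulations of BLL. The theorem allows any $g_0\in\G$, including a straight line, and the range may contain many consistent estimators.

The cause is not a bias of the criterion. When $n\lambda$ is small, the spline fits noise in directions about which the instruments are almost silent. Its $L^2$ error is then of order one, while its population criterion is still of order $1/n$, the same as for a good estimator. The sampling noise of $CV_1$ is also of order $1/n$, and part of it is driven by the $L^2$ error of the candidate. Distant values of $\lambda$ have nearly orthogonal errors, so each receives a fresh draw of this noise. Good estimators are close to each other and share their draws. The minimum is thus attained by a bad estimator.

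BLL exclude such penalties by requiring $n\ul_n\to\infty$. The lower end of the range can then become the actual tuning parameter.

\begin{theorem}\label{th.narrow}
Let $p=1$ and let $\omega$ satisfy Assumption \ref{ass.basic}(b). Suppose $n\ul_n\to\infty$ and $\ol_n\to0$, and let $e_n\to0$ be arbitrary. There is a law satisfying Assumption \ref{ass.basic}, with a positive analytic design, an endogenous regressor, and $g_0=0$, such that along a subsequence
\[
\liminf P\Big(\|\widehat g-g_0\|\ge\frac{e_n}{\sqrt{n\ul_n}}\Big)\ \ge\
\begin{cases}1/2&\text{for }CV_1,\\ 1&\text{for }CV_2.\end{cases}
\]
For $CV_2$, also $\widehat\lambda/\ul_n\to1$ in probability along this subsequence.
\end{theorem}

Here the source condition holds for every $\gamma$, and $\lambda=n^{-1/3}$ gives an error of order at most $n^{-1/3}$. Up to the factor $e_n$, cross-validation instead attains the bound (\ref{bllrate}) for the smallest penalty. A range that contains $n^{-1/(1+\gamma)}$ for all small $\gamma$ has $n\ul_n=n^{o(1)}$, and then neither rule has a polynomial rate. Both theorems are asymptotic and do not contradict good performance in small samples.

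\section{Our selection rule}\label{sec.pos}

\subsection{General formulation}

Let $g_1,\dots,g_N\in L^2[0,1]$ be computed in any way from data independent of the second fold. Which of $g_k$ and $g_l$ is closer to $g_0$ depends only on $\langle u_{kl},g_0\rangle$, where
\[
u_{kl}=(g_k-g_l)/\|g_k-g_l\|,\qquad g_k\ne g_l .
\]
This reduction of selection to linear functionals goes back to \citet{Yatracos} and \citet{Gold}. We build instruments aimed at each direction $u_{kl}$. We then fit a reference spline that is accurate in these directions, though it need not be accurate in norm.

\begin{assumption}\label{ass.sub}
(a) $E[e^{t\varepsilon}|W]\le e^{\sigma^2t^2/2}$ for all $t$. (b) The functions $\psi_1,\psi_2,\dots$ are uniformly bounded, and $E[(\sum_lc_l\psi_l(W))^2]\le C\sum_lc_l^2$ for every finite sequence $(c_l)$.
\end{assumption}

Part (b) holds for the cosine basis when $W$ has a bounded density on a cube. Define
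\[
B_Kh=\big(E[\psi_l(W)h(Z)]\big)_{l\le K},\qquad
\widehat B_Kh=\big(\PP_1[\psi_l(W)h(Z)]\big)_{l\le K}.
\]
Put $x_n=\log(Nn)$ and $\delta_n=\kappa_n\sqrt{x_n/n}$, where $\kappa_n\ge\max(3\sigma,1)$ for large $n$. One may take a constant if a bound on $\sigma$ is known, and $\kappa_n=\log\log n$ otherwise. The rule has three steps.

\begin{enumerate}
\item For each $u=u_{kl}$, each $K\le n/x_n$, and each $\alpha\in\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$, solve the ridge problem
\begin{equation}\label{ridge}
\min_{\bm c\in\R^K}\ \sup_{\|h\|_2\le1}\big(\langle u,h\rangle-\bm c^\top\widehat B_Kh\big)^2+\alpha^2|\bm c|^2 .
\end{equation}
Let $\mathcal Q$ collect the resulting instruments $q=\sum_lc_l\psi_l$ and the $\psi_l$, $l\le n/x_n$.
\item Let $\widetilde g$ minimize $\|g''\|$ over $g\in\G$ subject to $M_2(g)\le\delta_n^2$ and
\begin{equation}\label{constraints}
\big|\PP_2[q(W)(Y-g(Z))]\big|\le\delta_n(\PP_2q^2)^{1/2}\quad\text{for all }q\in\mathcal Q .
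\end{equation}
\item Select $\widehat k\in\arg\min_k\|g_k-\widetilde g\|$.
\end{enumerate}

Problem (\ref{ridge}) is the bias-variance trade-off for a linear functional studied by \citet{Donoho}, and the second step is in the spirit of \citet{Nem}. Its constraints confine $(g(Z_i))_{i\in I_2}$ to a nonempty compact convex set. Hence $\widetilde g$ exists, is a natural cubic spline, and solves a finite convex program.

\subsection{Oracle inequality}

Let $(\varphi_j)_{j\ge1}$ be the orthonormal basis of $L^2[0,1]$ that diagonalizes the penalty, so that $\|h''\|^2=\sum_j\tau_j\langle h,\varphi_j\rangle^2$. Here $\varphi_1=1$, $\varphi_2$ is affine, $\tau_j\asymp j^4$ for $j\ge3$, and the $\varphi_j$ are uniformly bounded, see \citet{SC}. The next assumption is needed only for our sharpest bound.

\begin{assumption}\label{ass.link}
For some $a\ge0$ and $s\in[2,4]$, we have $\sum_jj^{2s}\langle g_0,\varphi_j\rangle^2<\infty$ and
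\begin{equation}\label{link}
\|h\|\le C\big(K^a|B_Kh|+K^{-2}\|h\|_2\big)\quad\text{for all }h\in\G,\ K\ge1 .
\end{equation}
\end{assumption}

Inequality (\ref{link}) says that the degree of ill-posedness is at most $a$. It follows from sieve conditions of the kind used by \citet{BCK}. Namely, it suffices that, for $J\asymp K$, the sieve approximation $h_J$ satisfy $\|h_J\|\le CJ^a|B_Kh_J|$, $\|h-h_J\|\le CJ^{-2}\|h\|_2$, and $|B_K(h-h_J)|\le CJ^{-a-2}\|h\|_2$.

\begin{theorem}\label{th.oracle}
Under Assumptions \ref{ass.basic} and \ref{ass.sub}, if $\delta_n\to0$, then w.p.a.1
\[
\|g_{\widehat k}-g_0\|\le\min_{k\le N}\|g_k-g_0\|+Cr_n ,
\]
where $r_n\to0$ is deterministic and depends on the candidates only through $N$. Moreover:
\begin{enumerate}
\item[(a)] Under the source condition of order $\gamma\in(0,1]$, one can take $r_n=\delta_n^{\gamma/(1+\gamma)}$. If $g_0$ is affine, one can take $r_n=\delta_n$.
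\item[(b)] Under Assumption \ref{ass.link}, one can take
\[
r_n=\delta_n^{\frac{2s}{2s+2a+1}}\ \delta_n^{\frac{2}{(2+a)(2s+2a+1)}},
\]
which equals $\delta_n^{2/(2+a)}$ for $s=2$. For a given design and $\sigma$, this holds uniformly over $g_0$ with $\sum_jj^{2s}\langle g_0,\varphi_j\rangle^2$ bounded.
\end{enumerate}
\end{theorem}

The rule uses none of $\gamma$, $a$, or $s$. For polynomial $N$, the first factor in (b) is, up to logarithms, the minimax rate $n^{-s/(2s+2a+1)}$ of \citet{CR}. The second factor is a further power of $n$. Hence, whenever the best candidate has an error of at least the minimax order,
\[
\|g_{\widehat k}-g_0\|\big/\min_k\|g_k-g_0\|\to1\quad\text{in probability}.
\]
The list may mix splines, series estimators, and neural networks. It may also cover the whole path of the one-step spline.

\begin{corollary}\label{cor}
There is a list of $N=n^5$ penalties, depending only on the first fold, for which the penalty $\lambda^*$ selected by our rule satisfies, under the conditions of Theorem \ref{th.oracle} and w.p.a.1,
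\[
\|\widehat g_{1,\lambda^*}-g_0\|\le\inf_{\lambda>0}\|\widehat g_{1,\lambda}-g_0\|+Cr_n .
\]
\end{corollary}

No range has to be specified. The selected spline is consistent in the models of Theorem \ref{th.wide}. Up to logarithms, it attains the rate of BLL for every $\gamma\le1$, and the rate $n^{-1/2}$ in the model of Theorem \ref{th.narrow}.

\subsection{Optimality}

\begin{theorem}\label{th.lower}
Fix a design such that $E[(E[h(Z)|W])^2]\le CJ^{-2a}\|h\|^2$ for all $J$ and all $h$ in the span of $\varphi_{J+1},\dots,\varphi_{2J}$. Let $16\le N\le n^C$. For large $n$, there are functions $g_1,\dots,g_N$ with $\|g_k\|_2\le1$, and laws $P_1,\dots,P_N$ with this design, with $g_0=g_k$ under $P_k$, and with $\sigma=2$, such that every selection rule satisfies
\[
\max_kP_k\Big(\|g_{\widehat k}-g_0\|\ge\min_l\|g_l-g_0\|+c\,(\log N/n)^{1/(2+a)}\Big)\ge\frac12 .
\]
\end{theorem}

When $N$ is a power of $n$ and $\kappa_n$ is constant, this matches Theorem \ref{th.oracle}(b) for $s=2$, including the logarithm. Both theorems apply, for instance, to the density $1+c\sum_{j\ge2}j^{-a}\varphi_j(z)\psi_j(w)$, with $a>1$, small $c$, and the cosine basis $(\psi_j)$.

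\section{Concluding remarks}\label{sec.conc}

A criterion that identifies $g_0$ and yields good estimators can still be unfit to rank them. Held-out data are enough for ranking, provided the moments are aimed at the differences between the candidates.

Some cases remain open. Theorem \ref{th.wide} concerns sample splitting with exogenous errors. This is enough to disprove consistency in (\ref{model}), but we do not know how far the conclusion extends to endogenous errors or to $CV_2$. We have not treated ranges for which $n\ul_n$ neither diverges nor decays polynomially. Finally, our remainder is shown to be optimal only for $s=2$, and the bound in Theorem \ref{th.oracle}(a) does not improve for $\gamma>1$.

\appendix

\section{Proof of Theorem \ref{th.wide}}

The following notation is used in all appendices. For $k=1,2$, define the elements of $\mathbb H$
\[
\xi_k=\sqrt n\,\PP_k[\varepsilon\delta_W],\qquad H_kh=\sqrt n\,\PP_k[h(Z)\delta_W],\qquad G_kh=H_kh-\sqrt nAh .
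\]
Then $nM_k(g_0+h)=\|\xi_k-H_kh\|_\omega^2$. We write $\rho(q)=\int q\,d\rho$, $H_k(q,h)=(H_kh)(q)$, and likewise $G_k(q,h)$. Lemmas \ref{lm.basic} and \ref{lm.cover} are in Appendix \ref{app.lem}.

Put $\nu=n\lambda$, $h_\nu=\widehat g_{1,\lambda}-g_0$, and $\rho_\nu=\xi_1-H_1h_\nu$. Thus $h_\nu$ minimizes $\|\xi_1-H_1h\|_\omega^2+\nu\|g_0''+h''\|^2$, and
\[
nCV_1(\lambda)=\|\xi_2-H_2h_\nu\|_\omega^2 .
\]
Let
\[
J_1=\lceil\log^3n\rceil,\qquad \nu_1=J_1^{-5},\qquad L=\lfloor(\log\log n)^{1/4}\rfloor .
\]
Steps 1 to 3 show that penalties below $\nu_1$ give inaccurate estimators. Step 4 finds one of them with $nCV_1\le CL^{-1/2}$. Step 5 shows that no $\nu\ge\nu_1$ does as well.

In this proof, $\psi_1=1$ and $\psi_l(x)=\sqrt2\cos(\pi(l-1)x)$ for $l\ge2$. Let $V_J$ be the span of $\psi_1,\dots,\psi_J$, and $\Pi_J$ the projection onto it. The reproducing kernel Hilbert space of $\omega$ on $[0,1]$ is the Sobolev space of order one. So, with $q_\rho(w)=\int\omega(w-w')\rho(dw')$,
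\begin{equation}\label{rkhs}
\|\rho\|_\omega^2\asymp\sum_ll^{-2}\rho(\psi_l)^2,\qquad |\rho(q)|\le C\|\rho\|_\omega\|q\|_1,\qquad \|q_\rho\|_1\le C\|\rho\|_\omega .
\end{equation}
Let $\|h\|_{(J)}=\|h\|+\|h'\|/J$. We will use the interpolation inequality
\begin{equation}\label{interp}
\|h'\|\le C(t\|h\|+\|h''\|/t),\qquad t\ge1 .
\end{equation}

\medskip\noindent\textbf{Step 1.} We study the empirical operator. The density $f$ is analytic, so it is uniformly within $1/n$ of a polynomial of degree at most $C_0\log n$ in each variable. Let $U_J$ be the set of unit vectors of $V_J$ that are orthogonal to all polynomials of that degree. For $J\ge\log^2n$, its span has dimension at least $J/2$, and
\begin{equation}\label{blind}
|H_1(q,h)-G_1(q,h)|\le n^{-1/2}\|q\|\|h\|\quad\text{if $q\in U_J$ or $h\in U_J$.}
\end{equation}
We claim that w.p.a.1, for all integers $J\in[\log^2n,n^{1/40}]$ and all $q,h$,
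\begin{align}
|G_1(q,h)|&\le C\sqrt J\,\|q\|_{(J)}\|h\|_{(J)},\label{up}\\
\|q\|&\le C\Big(J^{-1/2}\sup_{v\in U_J}H_1(q,v)+\|q'\|/J\Big),\label{lowq}\\
\|h\|&\le C\Big(J^{-1/2}\sup_{v\in U_J}H_1(v,h)+\|h'\|/J\Big),\label{lowh}\\
\PP_1q^2&\le C\|q\|_{(J)}^2,\quad\text{and}\quad \PP_1q^2\ge c\|q\|^2\text{ if }q\in V_J .\label{gram}
\end{align}
Call this event $\mathcal E$. It depends only on $(Z_i,W_i)_{i\in I_1}$. Bounds of this kind for Gaussian matrices appear in \citet{HKNPU}.

For (\ref{gram}), integrate by parts. This bounds $|\PP_1q^2-Eq^2|$ by $2\|q\|\|q'\|$ times the uniform error of the empirical distribution function, which is $O_p(n^{-1/2})$.

For unit vectors $q,h\in V_K$, the variable $q(W)h(Z)$ is bounded by $2K$ and has variance at most $C$. Bernstein's inequality and a union bound over two $1/4$-nets show that $G_1$ has norm at most $C\sqrt K$ on $V_K\times V_K$, with probability at least $1-2e^{-K}$, whenever $K\le n^{1/4}$. Split $q$ and $h$ into frequency blocks ending at $J,2J,4J,\dots$, up to $n^{1/4}$. The $i$th block of $q$ has norm at most $C2^{-i}\|q\|_{(J)}$, and $\sum_{i,j}2^{\max(i,j)/2-i-j}<\infty$. So these blocks satisfy (\ref{up}). For the remaining frequencies, use $\sum_{l,j}(lj)^{-3/2}G_1(\psi_l,\psi_j)^2=O_p(1)$. By the Cauchy--Schwarz inequality, they contribute at most
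\[
O_p(n^{-1/16})\|q\|_1\|h\|_1\le O_p(n^{-1/16})J^2\|q\|_{(J)}\|h\|_{(J)} .
\]
This proves (\ref{up}).

For a unit vector $q\in V_J$, let $S_q=\sup_{v\in U_J}G_1(q,v)$. As $f$ is bounded and bounded away from zero, (\ref{blind}) gives $ES_q^2\asymp J$. This is a supremum of sums with variances at most $C$ and centered summands bounded by $\beta=4J/\sqrt n$. The concentration inequality of \citet{KR} gives
\[
P(|S_q-ES_q|\ge t)\le2\exp\{-ct^2/(1+\beta ES_q+\beta t)\}.
\]
Hence $S_q$ has bounded variance, $ES_q\asymp\sqrt J$, and $P(S_q\le c\sqrt J)\le2e^{-cJ}$. By (\ref{up}), the seminorm $q\mapsto S_q$ is at most $C\sqrt J\|q\|$ on $V_J$. Take a net of small fixed mesh on the unit sphere of $V_K$, with $K=\lfloor\theta J\rfloor$ and $\theta$ a small constant. A union bound over the net and over $J$ gives $S_q\ge c\sqrt J\|q\|$ on $V_K$. For general $q$, we have $\|q-\Pi_Kq\|_{(J)}\le C\|q'\|/J$, and (\ref{lowq}) follows from (\ref{blind}) and (\ref{up}). The proof of (\ref{lowh}) is symmetric.

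\medskip\noindent\textbf{Step 2.} We bound the smoother on $\mathcal E$. Fix $J$ as in Step 1 and let $\nu=J^{-5}$. For $\bm x\in\R^n$, put $\xi[\bm x]=n^{-1/2}\sum_{i\in I_1}x_i\delta_{W_i}$. Let $R_J\bm x$ minimize $\|\xi[\bm x]-H_1h\|_\omega^2+\nu\|h''\|^2$, and let $\V_J(\bm x)$ be the minimum. Then $R_J$ is linear and $\V_J$ is a quadratic form. With $(\bm e_i)$ the canonical basis, we show that
\begin{align}
\V_J(\bm x)&\le CJ^{-2}|\bm x|^2, & \operatorname{tr}\V_J&\le C/J,\label{value}\\
\|R_J\bm x\|_{(J)}^2&\le CJ^{-1}|\bm x|^2, & \textstyle\sum_i\|R_J\bm e_i\|_{(J)}^2&\le C .\label{smoother}
\end{align}
Let $h=R_J\bm x$, $\rho=\xi[\bm x]-H_1h$, $q=q_\rho$, and $\V=\V_J(\bm x)$. The first-order condition is $H_1(q,v)=\nu\langle h'',v''\rangle$ for all $v\in\G$. For $v\in U_J$, the right side is at most $C\sqrt{\V/J}$. So (\ref{rkhs}) and (\ref{lowq}) give $\|q\|_{(J)}\le C\sqrt\V/J$. Taking $v=h$ and using (\ref{gram}),
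\[
\V=\xi[\bm x](q)\le|\bm x|(\PP_1q^2)^{1/2}\le C|\bm x|\sqrt\V/J .
\]
This is the first bound in (\ref{value}). Each form $\bm x\mapsto\xi[\bm x](\psi_l)^2$ has trace at most 2. On the subspace where those with $l\le J$ vanish, $\V_J(\bm x)\le\|\xi[\bm x]\|_\omega^2$ has trace at most $C\sum_{l>J}l^{-2}$. The orthogonal complement has dimension at most $J$, so the second bound follows from the first.

Next, $H_1(v,h)=\xi[\bm x](v)-\rho(v)$, and $|\rho(v)|\le CJ\sqrt\V$ on $U_J$. Also $J^{-4}\|h''\|^2\le J\V$. Apply (\ref{lowh}), and (\ref{interp}) with $t$ a small multiple of $J$, to get
\[
\|h\|_{(J)}^2\le CJ^{-1}\sum_{l\le J}\xi[\bm x](\psi_l)^2+CJ\V_J(\bm x).
\]
Together with (\ref{gram}) and (\ref{value}), this gives (\ref{smoother}).

\medskip\noindent\textbf{Step 3.} We show that small penalties are inaccurate. Let $(\log n)^{5/2}\le J\le n^{1/50}$, and condition on first-fold regressors and instruments in $\mathcal E$. Let $\bm\varepsilon$ be the vector of first-fold errors, and $K=\lfloor\theta J\rfloor$. By Chebyshev's inequality, (\ref{gram}), and (\ref{value}), with probability $1-O(1/J)$,
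\[
\V_J(\bm\varepsilon)\le C/J\quad\text{and}\quad\sup_{q\in U_K}\xi_1(q)\ge c\sqrt K ,
\]
where $c$ and $C$ do not depend on $\theta$. Comparing $h_\nu$ with $R_J\bm\varepsilon$ gives, for every $\nu\le J^{-5}$,
\begin{equation}\label{fit}
\|\rho_\nu\|_\omega^2+\nu\|g_0''+h_\nu''\|^2\le2\V_J(\bm\varepsilon)+2J^{-5}\|g_0''\|^2\le C/J .
\end{equation}
Thus $\sup_{U_K}\rho_\nu(q)\le CK/\sqrt J\le c\sqrt K/2$ if $\theta$ is small, and so $\sup_{U_K}H_1(q,h_\nu)\ge c\sqrt K/2$. Fix such a $\theta$. By (\ref{blind}) and (\ref{up}), for every fixed integer $D\ge1$,
\begin{equation}\label{rough}
c\le\sqrt D\,\|h_\nu\|_{(DJ)}\le C\sqrt D\big(\|h_\nu\|+(DJ)^{-2}\|h_\nu''\|\big),
\end{equation}
with constants free of $D$. The case $D=1$ gives $\|h_\nu\|_1\ge c$. If also $\nu\ge(2J)^{-5}$, then $\|h_\nu''\|\le CJ^2$ by (\ref{fit}), and a large $D$ gives $\|h_\nu\|\ge c$.

The failure probabilities are summable over dyadic $J$. Therefore, w.p.a.1,
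\begin{equation}\label{bad}
\inf_{0<\nu\le2\nu_1}\|h_\nu\|_1\ge c,\qquad\inf_{n^{-1/10}\le\nu\le2\nu_1}\|h_\nu\|\ge c .
\end{equation}
The same argument applies to the spline fitted on $2n$ observations. Applied with $g_0=0$, it also shows that on $\mathcal E$ the Hilbert--Schmidt norm of $R_J:\R^n\to L^2$ satisfies
\begin{equation}\label{hs}
\|R_J\|_{HS}^2=E_{\bm\varepsilon}\|R_J\bm\varepsilon\|^2\ge c .
\end{equation}

\medskip\noindent\textbf{Step 4.} We find a small penalty with a small criterion. Let $\bar m=\lceil e^{L^3}\rceil$, so that $\bar m=(\log n)^{o(1)}$. For $m\le\bar m$, let $J_m=J_1^m$ and $\nu_m=J_m^{-5}$, and abbreviate $R_{J_m}$ to $R^m$. Since $J_{\bar m}=n^{o(1)}$, Steps 2 and 3 apply to each $J_m$, and each $\nu_m/n$ lies in $[\ul_n,\ol_n]$. We show that w.p.a.1
\begin{equation}\label{win}
\min_{m\le\bar m}\|\xi_2-H_2h_{\nu_m}\|_\omega^2\le CL^{-1/2}.
\end{equation}

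Write $h_{\nu_m}=R^m\bm\varepsilon+b_m$, where $b_m$ is the error without noise. By optimality, $\|H_1b_m\|_\omega\le CJ_m^{-5/2}$ and $\|b_m''\|\le C$. Then (\ref{interp}) and (\ref{lowh}) give $\|b_m\|_1\le C/J_m$, and Lemma \ref{lm.basic} gives $\max_m\|H_2b_m\|_\omega=O_p(1/J_1)$. By (\ref{value}), $\sum_m\|\xi_1-H_1R^m\bm\varepsilon\|_\omega^2=O_p(1/J_1)$. As $H_2-H_1=G_2-G_1$, we may replace $H_2h_{\nu_m}$ in (\ref{win}) by
\[
X_m=\xi_1+(G_2-G_1)R^m\bm\varepsilon .
\]
Given all regressors and instruments, the variables $X_{ml}=X_m(\psi_l)$ are jointly centered Gaussian and independent of $\xi_2$. By (\ref{smoother}), the conditional variance of $G_k(\psi_l,R^m\bm\varepsilon)$ is at most
\[
\frac C{J_m}\sum_j\frac{G_k(\psi_l,\psi_j)^2}{1+j^2/J_m^2},
\]
which has bounded expectation. Hence $E[X_{ml}^2\bm1_{\mathcal E}]\le C$ for all $m$ and $l$. In the norm (\ref{rkhs}), the coordinates $l>\bar m^2$ therefore contribute $O_p(1/\bar m)$ to $\sum_m\|\xi_2-X_m\|_\omega^2$, and can be ignored.

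Let $\Sigma$ be the conditional covariance matrix of $(X_{ml})_{m\le\bar m,\,l\le\bar m^2}$. We claim that $\Sigma\ge c_1I$ w.p.a.1, for some $c_1>0$. Define $\bm r_m(z)\in\R^n$ by $(R^m\bm x)(z)=\bm r_m(z)^\top\bm x$. Then $X_{ml}=(\bm a_{ml}+\bm s_{ml})^\top\bm\varepsilon$, where $\bm a_{ml}$ depends only on $(Z_i,W_i)_{i\in I_1}$ and
\[
\bm s_{ml}=\sqrt n(\PP_2-E)[\psi_l(W)\bm r_m(Z)].
\]
Condition on $(Z_i,W_i)_{i\in I_1}$ in $\mathcal E$. Let $Q$ be the projection onto the span of all the $\bm a_{ml}$, which has rank at most $\bar m^3$. Then $\Sigma$ dominates the Gram matrix of the vectors $(I-Q)\bm s_{ml}$.

By (\ref{smoother}), the second moment matrix of $\psi_l(W)\bm r_m(Z)$ has norm at most $C/J_1$ and trace at most $C$. This vector is also bounded, because $\sup_z|h(z)|\le C\sqrt J\|h\|_{(J)}$. It follows that
\[
|E[\psi_l\bm r_m]|^2\le C/J_1,\qquad E|Q\bm s_{ml}|^2\le C\bar m^3/J_1,\qquad \operatorname{Var}(\bm s_{ml}^\top\bm s_{m'l'})\le C/J_1+C/n .
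\]
Every power of $\bar m$ is $o(J_1)$. So, up to $o_p(1)$ in operator norm, $\Sigma$ dominates the matrix with entries $E[\psi_l\psi_{l'}\bm r_m^\top\bm r_{m'}]$. Its quadratic form at the coefficients of functions $q_m\in V_{\bar m^2}$ is
\begin{equation}\label{form}
E\Big|\sum_mq_m(W)\bm r_m(Z)\Big|^2\ge(\min f)\sum_{m,m'}\langle q_m,q_{m'}\rangle\langle R^m,R^{m'}\rangle_{HS}.
\end{equation}
For $m<m'$, split the inner product at frequency $K=\lceil J_m^{2/3}J_{m'}^{1/3}\rceil$. By (\ref{smoother}),
\[
|\langle R^m,R^{m'}\rangle_{HS}|\le C\|\Pi_KR^{m'}\|_{HS}+C\|(I-\Pi_K)R^m\|_{HS}\le C\Big(\sqrt{\tfrac K{J_{m'}}}+\tfrac{J_m}K\Big).
\]
This is at most $CJ_1^{-(m'-m)/3}$. With (\ref{hs}), the right side of (\ref{form}) is at least $c\sum_m\|q_m\|^2$, which proves the claim.

When $\Sigma\ge c_1I$, we can write, in law and for $l\le\bar m^2$,
\[
X_{ml}=X'_{ml}+\sqrt{c_1}\,\zeta_{ml}\bm1(l\le L).
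\]
Here the $\zeta_{ml}$ are independent standard normal variables, independent of $(X',\xi_2)$, and $X'$ has smaller conditional variances than $X$. Let $y_{ml}=\xi_2(\psi_l)-X'_{ml}$. By Markov's inequality, w.p.a.1 at least half of the indices $m$ satisfy
\[
\sum_{l\le L}y_{ml}^2\le L^2,\qquad\sum_{L<l\le\bar m^2}l^{-2}y_{ml}^2\le L^{-1/2}.
\]
For each such $m$, the event $\max_{l\le L}|y_{ml}-\sqrt{c_1}\zeta_{ml}|\le1/L$ has conditional probability at least $e^{-CL^2}$. These events are conditionally independent, and $\bar me^{-CL^2}\to\infty$. So one of them occurs w.p.a.1, which gives (\ref{win}).

\medskip\noindent\textbf{Step 5.} We show that larger penalties cannot match (\ref{win}). Let $\ell=\lfloor L^{1/5}\rfloor$ and $\Gamma(\nu)=(H_2(\psi_l,h_\nu))_{l\le\ell}$. We first prove that, for fixed $\theta>0$, the set
\[
\mathcal C=\{\Gamma(\nu):\nu\ge\nu_1,\ \|H_2h_\nu\|_\omega\le L\}
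\]
can w.p.a.1 be covered by $L^C$ cubes of side $\theta$. By Lemma \ref{lm.basic}, we may assume that $\|\xi_1\|_\omega+\|g_0''\|\le L$ and that
\begin{equation}\label{equiv}
\|H_kh\|_\omega\le L(\|H_{k'}h\|_\omega+\|h''\|)\quad\text{for all $h\in\G$ and all $k,k'$.}
\end{equation}
Comparing $h_\nu$ with $0$ gives $\|g_0''+h_\nu''\|\le L\max(1,\nu^{-1/2})$, and $\|\rho_\nu\|_\omega\le L$ for $\nu\le1$.

Choose a basis $(s_j)$ of the natural splines with first-fold knots such that the $H_1s_j$ are orthonormal and the $s_j''$ are orthogonal. Let $d_j=\|s_j''\|^2$ and $F_j(\nu)=1/(1+\nu d_j)$. For some coefficients $c_j$,
\[
g_0+h_\nu=\sum_jc_jF_j(\nu)s_j,\qquad\rho_\nu=\sum_jc_j(1-F_j(\nu))H_1s_j .
\]
The variation of $\Gamma_l$ on $[\nu,\nu']$ is at most
\[
D_l(\nu,\nu')=\sum_j|c_jH_2(\psi_l,s_j)|(F_j(\nu)-F_j(\nu')).
\]
This equals $H_2(\psi_l,g^*)$ for $g^*=\sum_j\pm c_j(F_j(\nu)-F_j(\nu'))s_j$ with suitable signs. By orthogonality, $\|H_1g^*\|_\omega\le\|\rho_{\nu'}\|_\omega$ and $\|(g^*)''\|\le\|g_0''+h_\nu''\|$. So by (\ref{equiv}),
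\begin{equation}\label{variation}
D_l(\nu,\nu')\le ClL\big(\|\rho_{\nu'}\|_\omega+\|g_0''+h_\nu''\|\big).
\end{equation}
If $\nu'\ge1$ and $\|H_2h_{\nu'}\|_\omega\le L$, then $\|\rho_{\nu'}\|_\omega\le4L^2$ by (\ref{equiv}). Hence the part of $\mathcal C$ with $\nu\ge1$ lies on a curve of length at most $L^C$, and has the required cover.

For $\nu\in[\nu_1,1]$, use the identity
\[
\Gamma_l(\nu)-\Gamma_l(1)=\sum_jc_jH_2(\psi_l,s_j)\frac{(1-\nu)d_j}{(1+\nu d_j)(1+d_j)} .
\]
For complex $\nu$ with $\operatorname{Re}\nu\ge\nu_1/2$ and $|\nu|\le2$, this function is analytic. Its modulus is at most $12D_l(\nu_1,1)\le L^C\nu_1^{-1/2}$, by (\ref{variation}). Since $\log(1/\nu_1)=O(L^4)$, we can cover $[\nu_1,1]$ by $O(L^4)$ intervals $[3x/4,5x/4]$ with $x\in[\nu_1,1]$. On each of them, Cauchy's estimates on the disc of radius $x/2$ show that $\Gamma_l$ is within $\theta/4$ of a polynomial of degree $O(L^4)$. As $\mathcal C\subset[-CL^2,CL^2]^\ell$, Lemma \ref{lm.cover} completes the cover.

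Now condition on all regressors and instruments and on $\bm\varepsilon$, which fixes $\mathcal C$. The vector $(\xi_2(\psi_l))_{l\le\ell}$ is Gaussian. Its covariance is at least $cI$ w.p.a.1, by (\ref{gram}) for the second fold. For small $\theta$, it falls in a given cube of side $3\theta$ with probability at most $2^{-\ell}$.

Suppose that $\|\xi_2\|_\omega\le L/2$ and that $\|\xi_2-H_2h_\nu\|_\omega^2\le CL^{-1/2}$ for some $\nu\ge\nu_1$. By (\ref{rkhs}), the vector is then within $C\ell L^{-1/4}\le\theta$ of a point of $\mathcal C$ in each coordinate. This has probability at most $L^C2^{-\ell}+o(1)\to0$. With (\ref{win}), we conclude that $n\widehat\lambda<\nu_1$ w.p.a.1, and (\ref{bad}) gives the theorem. \hfill$\square$

\section{Proof of Theorem \ref{th.narrow}}

Let $(v_j)_{j\ge0}$ be the orthonormal Legendre polynomials on $[0,1]$. We use the designs
\[
f(z,w)=\sum_{j\ge0}t_jv_j(z)v_j(w),\qquad t_0=1,\quad t_1=1/100,\quad 0\le t_j\le100^{-j}.
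\]
They are positive and analytic, and they are complete if all $t_j>0$. Let $Y=\varepsilon=Z-E[Z|W]+V$, where $V$ is an independent standard normal variable. Then $g_0=0$, $Z$ is endogenous, and the law of $Y$ given $(Z,W)$ is the same for all these designs. We have $Ah=\sum_jt_j\langle v_j,h\rangle\pi_j$, where the measures $\pi_j=v_j(w)dw$ are linearly independent in $\mathbb H$.

\medskip\noindent\textbf{Step 1.} Fix $m\ge2$ and $t_1,\dots,t_{m-1}>0$. Consider the triangular array with $t_m=\ul_n^{1/2}$ and $t_j=0$ for $j>m$. Lemma \ref{lm.basic} holds uniformly along it. All remainders below are uniform in $\lambda\in[\ul_n,\ol_n]$.

For $h=\widehat g_{k,\lambda}$, comparison with $0$ gives $\|H_kh\|_\omega\le2\|\xi_k\|_\omega$ and $\|h''\|\le\|\xi_k\|_\omega/\sqrt{n\lambda}$. By Lemma \ref{lm.basic}, $\|h\|_2$, $G_1h$, and $G_2h$ are $o_p(1)$. So $y=\sqrt nAh$ is $O_p(1)$, and $\langle v_j,h\rangle=O_p(n^{-1/2})$ for $j<m$. Write $y=y_0+x\pi_m$, where $y_0\in\mathcal R=\operatorname{span}(\pi_0,\dots,\pi_{m-1})$ and $x=\sqrt{n\ul_n}\langle v_m,h\rangle$.

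Let $h^*$ minimize $\|h''\|^2$ subject to $\langle v_j,h\rangle=\bm1(j=m)$ for $j\le m$. The minimum $c_m$ is positive because $m\ge2$. The projection of $h$ on $v_0,\dots,v_{m-1}$ changes $\sqrt{n\lambda}\|h''\|$ by only $O_p(\ol_n^{1/2})=o_p(1)$. Hence $n$ times the penalized criterion at $h$ is at least
\begin{equation}\label{limit}
\|\xi_k-y_0-x\pi_m\|_\omega^2+c_m(\lambda/\ul_n)x^2
\end{equation}
minus $o_p(1)$. Conversely, a combination of $v_0,\dots,v_{m-1}$ and $h^*$ attains the minimum of (\ref{limit}) over $(y_0,x)$ up to $o_p(1)$. By strong convexity, $y$ is within $o_p(1)$ of the minimizer of (\ref{limit}).

Let $Q$ be the projection onto $\mathcal R$, and write $(I-Q)\pi_m=\beta e$ with $\beta>0$ and $\|e\|_\omega=1$. Let $\zeta_k$ be the coordinate of $\xi_k$ along $e$. Solving (\ref{limit}) gives
\begin{equation}\label{expansion}
\sqrt nA\widehat g_{k,\lambda}=Q\xi_k+F(\lambda)\zeta_ke+o_p(1),\qquad F(\lambda)=\frac{\beta^2}{\beta^2+c_m\lambda/\ul_n}.
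\end{equation}
In particular, $\sqrt{n\ul_n}\|\widehat g_{k,\lambda}\|\ge|x|=F(\lambda)|\zeta_k|/\beta+o_p(1)$. The same holds for the refitted spline, with $2n$ and $(\zeta_1+\zeta_2)/\sqrt2$ in place of $n$ and $\zeta_k$.

\medskip\noindent\textbf{Step 2.} By (\ref{expansion}), up to terms free of $\lambda$ and to $o_p(1)$,
\[
nCV_1(\lambda)=(\zeta_2-F(\lambda)\zeta_1)^2,\qquad 4nCV_2(\lambda)=(1-F(\lambda))^2(\zeta_1+\zeta_2)^2 .
\]
The pair $(\zeta_1,\zeta_2)$ converges in law to two independent, centered, nondegenerate normal variables. The largest value $F_0=F(\ul_n)\in(0,1)$ does not depend on $n$. For $CV_2$, it follows that $F(\widehat\lambda)\to F_0$, and so $\widehat\lambda/\ul_n\to1$, in probability. For $CV_1$, the event $\zeta_1\zeta_2>0$ has limiting probability $1/2$, and on it $F(\widehat\lambda)\ge\min(F_0,\zeta_2/\zeta_1)-o_p(1)$. Since $e_n\to0$, the conclusions of the theorem hold for the array.

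\medskip\noindent\textbf{Step 3.} We choose $(n_m,t_m)$ recursively, starting from $n_1=1$. Take $n_m>n_{m-1}$ so large that the conclusions of Step 2 hold at $n=n_m$ within $1/m$, and that $t_m=\ul_{n_m}^{1/2}\le100^{-m}/n_{m-1}$. Consider the law built from the whole sequence $(t_j)$. For $2n_m$ observations, its total variation distance from the law truncated at $m$ is at most $2n_m\sum_{j>m}t_j\to0$. The conclusions therefore hold for this law along $(n_m)$. \hfill$\square$

\section{Proofs for Section \ref{sec.pos}}

\noindent\textbf{Proof of Theorem \ref{th.oracle}:} Write $\delta=\delta_n$, $x=x_n$, and $h=\widetilde g-g_0$. Step 1 reduces the problem to the errors $\langle u_{kl},h\rangle$. Steps 2 and 3 bound $h$ in norm, and Steps 4 and 5 improve this bound in the directions $u_{kl}$.

\medskip\noindent\textbf{Step 1.} Let $\Delta=\max_{k,l}|\langle u_{kl},h\rangle|$. For any $k$, the inequality $\|g_{\widehat k}-\widetilde g\|\le\|g_k-\widetilde g\|$ gives
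\[
\|g_{\widehat k}-g_0\|^2-\|g_k-g_0\|^2\le2\langle g_{\widehat k}-g_k,h\rangle\le2\Delta\big(\|g_{\widehat k}-g_0\|+\|g_k-g_0\|\big).
\]
Hence $\|g_{\widehat k}-g_0\|\le\min_k\|g_k-g_0\|+2\Delta$.

\medskip\noindent\textbf{Step 2.} The set $\mathcal Q$ is independent of the second fold and has at most $e^{3x}$ elements. By Assumption \ref{ass.sub}(a), $g_0$ violates a given constraint (\ref{constraints}) with probability at most $2e^{-4x}$. Also $EM_2(g_0)\le\sigma^2/n=o(\delta^2)$. So $g_0$ is feasible w.p.a.1.

Let $q\in\mathcal Q$ have coefficients $\bm c\in\R^K$. Then $|q|\le C\sqrt K|\bm c|$, $Eq^2\le C|\bm c|^2$, and $Kx\le n$. Point evaluations are uniformly bounded for the norm $\|\cdot\|_1$. Bernstein's inequality, in its scalar and Hilbert space forms \citep{Pinelis}, gives with probability at least $1-4e^{-4x}$
\[
\PP_2q^2\le C|\bm c|^2,\qquad\sup_{\|v\|_1\le1}|(\PP_2-E)[q(W)v(Z)]|\le C|\bm c|\delta .
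\]
These bounds thus hold for all $q\in\mathcal Q$ w.p.a.1. Applying the second one to each $\psi_l$ on the first fold gives, w.p.a.1,
\begin{equation}\label{operr}
|(\widehat B_K-B_K)v|\le C\sqrt K\,\delta\,\|v\|_1\quad\text{for all $v\in\G$ and $K\le n/x$.}
\end{equation}
We work on these events from now on.

\medskip\noindent\textbf{Step 3.} As $g_0$ is feasible, $\|g_0''+h''\|\le\|g_0''\|$ and $\|H_2h\|_\omega\le2\sqrt n\delta$. By Lemma \ref{lm.basic}, w.p.a.1 $\|h\|_2\le C$ and $\|Ah\|_\omega\le C\delta$. Since $g_0$ and $\widetilde g$ both satisfy (\ref{constraints}), Step 2 gives
\begin{equation}\label{moment}
|\bm c^\top B_Kh|\le C|\bm c|\delta\quad\text{for the coefficients $\bm c$ of every }q\in\mathcal Q .
\end{equation}
So $h$ belongs to the deterministic set
\[
\mathcal N_n=\big\{v\in\G:\|g_0''+v''\|\le\|g_0''\|,\ \|Av\|_\omega\le C\delta,\ |B_Kv|\le C\sqrt K\delta\ \ \forall K\le n/x\big\}.
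\]
Each $v\in\mathcal N_n$ satisfies $\|v''\|^2\le2|\langle g_0'',v''\rangle|$. By Lemma \ref{lm.basic},
\begin{equation}\label{basic}
\|v\|_2^2\le C\big(|\langle g_0'',v''\rangle|+\delta^2\big).
\end{equation}
Any sequence $v_n\in\mathcal N_n$ is bounded in $\G$ and has $Av_n\to0$. As $A$ is injective, $v_n\to0$ weakly, and then $\|v_n\|_2\to0$ by (\ref{basic}). Since $\Delta\le\|h\|$, the first claim holds with $r_n=\delta+\sup_{\mathcal N_n}\|v\|_2$.

Under the source condition, H\"older's inequality gives $|\langle g_0'',v''\rangle|\le C\|Av\|_\omega^\gamma\|v''\|^{1-\gamma}$. Then (\ref{basic}) yields $\|v\|_2\le C\delta^{\gamma/(1+\gamma)}$. If $g_0$ is affine, it yields $\|v\|_2\le C\delta$. This proves (a).

\medskip\noindent\textbf{Step 4.} Let Assumption \ref{ass.link} hold, and put $J=\lceil\delta^{-2/(2s+2a+1)}\rceil$. H\"older's inequality in the basis $(\varphi_j)$ gives $|\langle g_0'',h''\rangle|\le C\|h\|^{(s-2)/2}\|h\|_2^{(4-s)/2}$. So $\|h\|_2\le C(\|h\|^{(s-2)/s}+\delta)$ by (\ref{basic}). From (\ref{link}), $\|h\|\le C(J^{-s}+J^{-2}\|h\|_2)$. These two inequalities imply $\|h\|\le CJ^{-s}$ and
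\[
\|h\|_2\le\epsilon:=CJ^{2-s}.
\]
Let $K=\lceil(\epsilon/\delta)^{1/(2+a)}\rceil$ and $r=K^{-2}\epsilon$. Then $K\le n/x$ for large $n$, $K^a\delta\le Cr$, and
\[
r\asymp J^{-s-1/(2+a)},
\]
which is the order stated in (b).

Suppose that $\|v\|_2\le\epsilon$ and $\min(|B_Kv|,|\widehat B_Kv|)\le C\sqrt K\delta$. Then $|B_Kv|\le C\sqrt K\delta$ by (\ref{operr}), so $\|v\|\le C\sqrt Kr\le CK^{-3/2}$ by (\ref{link}). By interpolation, $\|v\|_1\le CK^{-3/4}$. A second use of (\ref{operr}) gives
\begin{equation}\label{local}
|(\widehat B_K-B_K)v|\le C\delta .
\end{equation}
This applies in particular to $v=h$.

\medskip\noindent\textbf{Step 5.} Take $\alpha$ in the grid with $\alpha\le\delta/\epsilon<2\alpha$, and let $\bm c$ solve (\ref{ridge}) for $u=u_{kl}$. The value of this ridge problem equals
\[
\sup\big\{\langle u,v\rangle^2:\|v\|_2^2+\alpha^{-2}|\widehat B_Kv|^2\le1\big\}.
\]
Indeed, both equal the quadratic form of $(I+\alpha^{-2}\widehat B_K^*\widehat B_K)^{-1}$ at the representer of $\langle u,\cdot\rangle$ in $\G$. For $v$ in this set, (\ref{local}) applies to $\epsilon v$ and gives $|B_K(\epsilon v)|\le C\delta$. Then $\|\epsilon v\|\le Cr$ by (\ref{link}). As $\|u\|=1$, the value is at most $(Cr/\epsilon)^2$. Therefore
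\[
|\langle u,h\rangle-\bm c^\top\widehat B_Kh|\le Cr,\qquad|\bm c|\le Cr/\delta .
\]
With (\ref{moment}) and (\ref{local}),
\[
|\langle u,h\rangle|\le Cr+|\bm c|\,|(\widehat B_K-B_K)h|+|\bm c^\top B_Kh|\le Cr .
\]
So $\Delta\le Cr$. The constants and exceptional probabilities depend on $g_0$ only through the bound on $\sum_jj^{2s}\langle g_0,\varphi_j\rangle^2$. This proves (b). \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}:} In an $L^2$-orthonormal basis of the natural splines, the $n$ coordinates of $\widehat g_{1,\lambda}$ are rational functions of $\lambda$ of degree at most $n$. By Lemma \ref{lm.cover}, the part of the path with $\|\widehat g_{1,\lambda}\|\le n$ is covered by $O(n^{9/2})$ cubes of side $n^{-3/2}$. Keep one point of the path in each cube that it meets, and complete the list arbitrarily. The path contains a consistent estimator. So w.p.a.1 the best member of the list is within $1/n$ of the infimum over $\lambda>0$. Apply Theorem \ref{th.oracle}, noting that $r_n\ge1/n$. \hfill$\square$

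\medskip\noindent\textbf{Proof of Theorem \ref{th.lower}:} Let $J=\lceil(n/\log N)^{1/(4+2a)}\rceil$, so that $N\le2^{J/8}$ for large $n$. By the Varshamov--Gilbert lemma, there are $N$ vectors $\theta_k\in\{-1,1\}^J$ that differ pairwise in at least $J/8$ places. Put
\[
g_k=c_0J^{-5/2}\sum_{j\le J}\theta_{kj}\varphi_{J+j}.
\]
For small $c_0$, we have $\|g_k\|_2\le1$ and $\sup_z|g_k(z)|\le1$. Also $\|g_k-g_l\|\ge c_0J^{-2}/\sqrt2$ for $k\ne l$.

As in \citet{CR}, let $Y=E[g_k(Z)|W]+V$ under $P_k$, with $V$ an independent standard normal variable. Then (\ref{model}) holds with $g_0=g_k$, and Hoeffding's lemma gives Assumption \ref{ass.sub}(a) with $\sigma=2$. The Kullback--Leibler divergence between any two of the sample laws is at most $Cc_0^2nJ^{-4-2a}\le\frac14\log N$ for small $c_0$. By Fano's inequality,
\[
\max_kP_k(\widehat k\ne k)\ge1-\frac14-\frac{\log2}{\log N}\ge\frac12 .
\]
Under $P_k$, the best candidate has zero error, and any other has error at least $c_0J^{-2}/\sqrt2$. \hfill$\square$

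\section{Auxiliary lemmas}\label{app.lem}

\begin{lemma}\label{lm.basic}
Suppose that $E\varepsilon^2<\infty$ and that $A$ is injective on affine functions. Then $\|\xi_k\|_\omega$ and $\sup_{\|h\|_1\le1}\|G_kh\|_\omega$ are $O_p(1)$. Moreover $\|h\|_2\le C(\|Ah\|_\omega+\|h''\|)$ for all $h\in\G$, and w.p.a.1 the same holds with $n^{-1/2}H_k$ in place of $A$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm.basic}:} Since $\|\delta_w\|_\omega=1$, we have $E\|\xi_k\|_\omega^2=E\varepsilon^2$. The rank-one operators $h\mapsto h(Z_i)\delta_{W_i}$ are independent and have bounded Hilbert--Schmidt norm with respect to $\|\cdot\|_1$. So the Hilbert--Schmidt norm of $G_k$ has a bounded second moment. Next, let $h_1(z)=h(0)+h'(0)z$. Then $\|h-h_1\|_2\le C\|h''\|$, and
\[
\|h_1\|_2\le C\|Ah_1\|_\omega\le C(\|Ah\|_\omega+\|h''\|).
\]
The last claim follows from $\|Ah\|_\omega\le n^{-1/2}\|H_kh\|_\omega+O_p(n^{-1/2})\|h\|_2$. \hfill$\square$

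\begin{lemma}\label{lm.cover}
Consider a continuous curve in $\R^d$, defined on an interval, whose coordinates are rational functions of degree at most $D$. Its intersection with $[-b,b]^d$ can be covered by $1+dD(2b/\theta+3)$ closed cubes of side $\theta$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm.cover}:} A nonconstant coordinate takes each value $i\theta$, with $i$ an integer and $|i|\le b/\theta+1$, at most $D$ times. Cut the interval at all such parameters. On each piece, the curve either stays in one closed cube of the grid or stays outside $[-b,b]^d$. \hfill$\square$

\end{document}
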